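# On the Critical Planning Horizon in Batch Reinforcement Learning with Truncated Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

A common approach to reinforcement learning under partial observability treats the last $h$ steps as the state, estimates an MDP from a batch of data, and plans in it with a discount factor $\Gamma$. This paper determines, up to logarithmic factors, which planning horizons $\tau=1/(1-\Gamma)$ make the asymptotic bias of this method vanish under the long-run average reward. In every finite communicating POMDP, the bias is $O(\tau^{-1/2}+\tau\log^4h/h)$. No filter stability, observability or approximate sufficiency is assumed. Conversely, there is a POMDP with seven states in which the bias exceeds a positive constant for all large $h$ and all $\tau\ge h$, although a constant policy is optimal. Hence, with $\tau=h^\alpha$, the bias vanishes in all communicating POMDPs if and only if $0<\alpha<1$. A lowered discount factor, usually regarded as a remedy for overfitting, is needed even with unlimited data and arbitrarily long histories.

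## 1. Introduction

This paper concerns batch reinforcement learning (RL) in partially observable Markov decision processes (POMDPs). The agent receives a fixed dataset, compresses each history into a state representation, and solves the Markov decision process (MDP) whose transition probabilities are the observed frequencies. The simplest representation is a window containing the last $h$ steps.

François-Lavet, Rabusseau, Pineau, Ernst and Fonteneau (2019) split the suboptimality of this method into an asymptotic bias, which remains with unlimited data, and an overfitting term. They bound the bias when the return is discounted and the representation determines the belief state up to a small error, uniformly over histories. Their experiments use truncated histories, train with a discount factor $\Gamma<1$, and evaluate the undiscounted reward. The experiments suggest that increasing either $h$ or $\Gamma$ reduces the bias, at the price of more overfitting.

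This leaves a basic question: does the bias tend to zero when $h\to\infty$ and $\Gamma\to1$? A window of any length may fail to determine the belief state, even with two hidden states. Later guarantees for truncated histories exclude this possibility through filter stability or observability assumptions.

We answer the question for all finite POMDPs in which every state can be reached from every other. The answer depends on how the planning horizon $\tau=1/(1-\Gamma)$ compares with $h$.

- If $\tau\to\infty$ and $\tau=o(h/\log^4h)$, the bias tends to zero in every such POMDP (Theorem 1). The algorithm needs no modification.
- If $\tau$ is at least a constant fraction of $h$, the bias can stay bounded away from zero in one fixed POMDP (Theorem 5).

The failure is caused by forgetting. When an old observation leaves the window, the model's belief can jump although nothing has happened to the hidden state. A planner that looks a whole window ahead can generate observations now in order to cause profitable jumps later. It pays for this in the real environment, and the profit never arrives. The positive result shows that a shorter planning horizon prevents such effects from causing a lasting loss.

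Section 2 sets up the model. Section 3 states the results and proves the upper bound from three propositions. Section 4 gives the examples behind the lower bounds, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2. Formalization

A POMDP $M$ has $S$ hidden states, $A$ actions and a finite set $\mathcal Y$ of outputs. An output $y$ contains both the observation and the reward $r(y)\in[0,1]$. We call a pair $z=(a,y)$ a *letter*. The dynamics are given by the matrices
$$M_{(a,y)}(s,s')=\mathbb P(y_t=y,\ s_{t+1}=s'\mid s_t=s,\ a_t=a).$$
This includes the model $(T,R,O)$ of François-Lavet et al. (2019). Conversely, a model of our form can be put in their form by appending the last output to the state.

**Definition 2.1.** The POMDP is *communicating* if the matrix $\sum_zM_z$ is irreducible.

### 2.1 Truncating a History

For a word $x=z_1\cdots z_k$, let $M_x=M_{z_1}\cdots M_{z_k}$. Let $\mathbf e$ be the all-ones row vector and $\delta_s$ the point mass at $s$. For a row vector $v$, write $v[x]=vM_x\mathbf e^\top$. If $v\ge0$ and $v[x]>0$, define
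$$v^x=\frac{vM_x}{v[x]},\qquad P_v(y\mid x,a)=\frac{v[x\,(a,y)]}{v[x]}.$$
These are the belief and the prediction after $x$ when the prior is proportional to $v$. A word is *feasible* if $\mathbf e[x]>0$.

Along a trajectory, write $x_{u,v}=z_u\cdots z_{v-1}$. The state representation at time $t\ge h$ is the window $w_t=x_{t-h,t}$. A *window policy* maps windows to actions.

### 2.2 Estimating a Model from a Dataset

The dataset $D$ is one trajectory of $n+h$ letters, generated by a sampling policy $\pi_s$. We assume that $\pi_s$ depends only on the last $k_s$ letters, for a fixed $k_s\ge0$, and gives every action probability at least $p_s>0$.

**Definition 2.2.** The *frequentist-based MDP* has the words of length $h$ as its states. In state $w$ under action $a$, it draws $y$ from $q_D(\cdot\mid w,a)$, the empirical law of the output that follows $(w,a)$ in $D$. It pays $r(y)$ and moves to the last $h$ letters of $w\,(a,y)$. The law $q_D$ is arbitrary at unseen pairs. We denote by $\pi_D$ an optimal policy of this MDP for the discount factor $\Gamma=1-1/\tau$.

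Suppose that $M$ is communicating. As $n\to\infty$, the law $q_D$ converges at feasible windows to a law of the form
$$q(y\mid w,a)=P_{\mu_{w,a}}(y\mid w,a),\qquad \mu_0\mathbf e\le\mu_{w,a}\le\mathbf e,\tag{1}$$
where $\mu_0>0$ does not depend on $h$.

To see this, note that the last $k_s$ letters and the hidden state form an irreducible Markov chain on the pairs $(x,s)$ with $(\mathbf eM_x)(s)>0$. Let $\bar\mu$ be its stationary law. The limiting frequency of $w\,(a,y)$ is the sum over $(x,s)$ of $\bar\mu(x,s)\,\delta_s[w\,(a,y)]$ times $h+1$ action probabilities. Only the first $k_s$ of these probabilities depend on $x$, and the others cancel in the conditional law. This gives (1) with $\mu_0=p_s^{k_s}\min_s\sum_x\bar\mu(x,s)$. For uniformly random actions, we may take $\mu_{w,a}$ to be the stationary law $\mu$ of the hidden state.

We call the MDP with law $q$ the *limit MDP*. It never leaves the feasible windows. Its optimal value functions are $\mathcal V$ and $\mathcal Q$. A window policy $\pi$ is *$\zeta$-greedy* if $\mathcal Q(w,\pi(w))\ge\mathcal V(w)-\zeta$ for all feasible $w$.

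### 2.3 Measuring the Performance of a Policy

Policies are evaluated in $M$ without discounting. The gain $g(\pi)$ of a window policy is
$$\lim_{N\to\infty}\frac1N\,\mathbb E\sum_{t<N}r(y_t),$$
minimized over the initial state and the first $h$ actions. The limit exists because $(s_t,w_t)$ is a finite Markov chain. Let $g^*$ be the supremum of the corresponding upper limit over all initial states and all history-dependent policies. The *asymptotic bias* is the largest value of $g^*-g(\pi)$ over optimal policies $\pi$ of the limit MDP.

Let $V(\beta)$ be the optimal $\Gamma$-discounted value of $M$ from the belief $\beta$, with perfect recall. Let $v^+$ and $v^-$ be its maximum and minimum. Every policy satisfies $\sum_j\Gamma^j\,\mathbb E\,r(y_{t+j})\le v^+$ for every $t$. Averaging over $t$ gives
$$g^*\le v^+/\tau.\tag{2}$$

Throughout, $C$ denotes a constant that depends only on $M$ and $\pi_s$ and may change from line to line.

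## 3. Bias and Overfitting with Truncated Histories

### 3.1 Importance of the Planning Horizon

We begin with the upper bound. Its first term is the cost of short-sighted planning, and its second is the cost of forgetting.

**Theorem 1 (Upper bound on the bias).** *Let $M$ be communicating. For all $h\ge2$ and $\tau\ge1$, every $\zeta$-greedy policy $\pi$ of the limit MDP satisfies*
$$g^*-g(\pi)\le C\left(\frac1{\sqrt\tau}+\frac{\tau\log^4h}{h}\right)+2\zeta .$$

*Proof.* We use Propositions 2–4 below. The left side is at most 1, so we may assume that $\zeta\le1$ and $\tau_0\le\tau\le h$ for a large constant $\tau_0$.

Run $\pi$ in $M$ from an initial condition that attains $g(\pi)$. Let $p_t$ be the true law of $y_t$ given the whole history and $a_t$, and let $q_t=q(\cdot\mid w_t,a_t)$. By (1), $q_t(y)>0$ whenever $p_t(y)>0$. Write $d_H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, and define
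$$U_t=r(y_t)+\Gamma\mathcal V(w_{t+1})-\mathcal Q(w_t,a_t),\qquad f_t=\mathcal V(w_t)-v^+,\qquad \zeta_t=\mathcal V(w_t)-\mathcal Q(w_t,a_t).$$
Then $|U_t|\le\tau$, $|f_t|\le\tau$, and
$$f_t+U_t=f_{t+1}+c_t,\qquad c_t=r(y_t)+\zeta_t-\mathcal V(w_{t+1})/\tau\in[-1,2].\tag{3}$$

Let $\langle\cdot\rangle$ denote the long-run time average of an expectation, along a subsequence on which all the averages below converge. Put
$$\mathcal E=\langle|\mathbb E_{p_t}U_t|\rangle,\qquad\sigma^2=\langle U_t^2\rangle,\qquad\varepsilon^2=\langle d_H^2(p_t,q_t)\rangle,\qquad B=\langle\max(-f_t,0)\rangle .$$
Averaging (3) gives
$$g(\pi)=\frac{v^++\langle f_t\rangle}{\tau}+\langle U_t\rangle-\langle\zeta_t\rangle.\tag{4}$$
By (2), this implies $\langle f_t\rangle\le\tau(\mathcal E+\zeta)$, and so $\langle|f_t|\rangle\le\tau(\mathcal E+\zeta)+2B$. Squaring (3) and averaging then gives
$$\sigma^2\le4\langle|f_t|\rangle+4+2\tau\mathcal E\le6\tau\mathcal E+4\tau\zeta+8B+4.$$

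Next, $\mathbb E_{q_t}U_t=0$, and $|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$. The Cauchy–Schwarz inequality yields
$$\mathcal E\le2\varepsilon\sigma+\tau\varepsilon^2\le\frac{\sigma^2}{12\tau}+13\tau\varepsilon^2 .$$
The last two displays imply $\mathcal E\le\frac23\zeta+\frac{4B+2}{3\tau}+26\tau\varepsilon^2$. By (2) and (4),
$$g^*-g(\pi)\le\frac B\tau+\mathcal E+\zeta\le\frac{3B+1}{\tau}+26\tau\varepsilon^2+2\zeta .$$

Proposition 3 gives $\varepsilon^2\le C\log h/h$. Proposition 4 gives
$$\frac B\tau\le\frac{v^+-v^-+C\log^2\tau}{\tau}+C\left(\frac1\tau+\frac{\tau\log^4\tau}{h}\right).$$
Proposition 2 completes the proof. ∎

*Remark.* The bias bound of François-Lavet et al. (2019) requires the window to approximate the belief state after every history. Theorem 1 makes no such requirement. It also holds when the learned policy spends all its time in windows that the sampling policy visits with exponentially small probability.

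We now state the three propositions, in which $M$ is communicating. The first limits the influence of the initial belief.

**Proposition 2.** *For all $\tau\ge1$, we have $v^+-v^-\le C\sqrt\tau$.*

The second says that the limit MDP predicts well along real trajectories, whatever the policy.

**Proposition 3.** *Let $h\ge8$ and $m\ge h$. Under any policy in $M$,*
$$\sum_{t=m}^{m+h-1}\mathbb E\,d_H^2(p_t,q_t)\le3S\log(hS/\mu_0).$$

Accuracy along real trajectories is not enough. The model might underrate the good policies, in which case the agent would never try them. The third proposition excludes this, and it is the main step.

**Proposition 4.** *Let $\tau$ be larger than a constant. Under any policy in $M$,*
$$\limsup_{N\to\infty}\frac1N\sum_{t=h}^{N}\mathbb P\big(\mathcal V(w_t)<v^--C\log^2\tau\big)\le C\left(\frac1\tau+\frac{\tau\log^4\tau}{h}\right).$$

The proofs are in Appendices A.1–A.3. The idea behind Proposition 4 is that the limit MDP behaves like $M$ with a prior that changes at every step. For most windows met in reality, these changes are limited. A short period of random play inside the model then makes the prior irrelevant, after which the model imitates $M$.

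The next theorem shows that the restriction on $\tau$ is real.

**Theorem 5 (Lower bound on the bias).** *For every $\epsilon>0$, there are a communicating POMDP with seven states and constants $c,h_0>0$ with the following property. If the sampling policy is uniform, $h\ge h_0$ and $\tau\ge\epsilon h$, then every optimal policy $\pi$ of the limit MDP has $g^*-g(\pi)\ge c$. The gain $g^*$ is attained by always playing the same action.*

The proof is in Section 4.2. Call a schedule $(\tau_h)$ *consistent* if the asymptotic bias at $(h,\tau_h)$ tends to zero as $h\to\infty$, for every communicating POMDP and every sampling policy as in Section 2.2.

**Corollary 6 (Critical planning horizon).** *A schedule is consistent if $\tau_h\to\infty$ and $\tau_h=o(h/\log^4h)$. It is consistent only if $\tau_h\to\infty$ and $\tau_h=o(h)$. In particular, $\tau_h=h^\alpha$ is consistent if and only if $0<\alpha<1$.*

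*Proof.* Given Theorems 1 and 5, it remains to rule out $\tau_h\le\tau_1$ along a subsequence. Take two fully observed states. Staying pays $1/2$ in the first state and $1$ in the second. The other action pays $0$ and changes the state with probability $1/(2\tau_1)$. Then $g^*=1$, but for $\tau\le\tau_1$ the optimal discounted policy stays in the first state. ∎

Finally, we account for limited data.

**Theorem 7 (Bound including overfitting).** *Let $M$ be communicating. There is a constant $C_1>1$, depending only on $M$ and $\pi_s$, such that for $h\ge2$, $1\le\tau\le h$ and $n\ge1$,*
$$\mathbb E_D\big[g^*-g(\pi_D)\big]\le C\left(\frac1{\sqrt\tau}+\frac{\tau\log^4h}{h}\right)+\frac{C_1^{\,h}}{\sqrt n}.$$

The proof is in Appendix A.4.

**Related work.** MDPs of the form (1) also describe the limits of tabular Q-learning under partial observability (Singh, Jaakkola & Jordan, 1994; Kara & Yüksel, 2023). Near-optimality of the resulting window policies has been proved under filter stability (Kara & Yüksel, 2023), under observability (Golowich, Moitra & Rohatgi, 2022), and under positive transition and observation probabilities (Jordan & Kamgarpour, 2026). The closest result to Theorem 1 is that of Demirci, Kara and Yüksel (2023). They apply discounted window policies to the average cost problem under a contraction condition and filter stability. Theorem 1 needs neither condition for finite communicating models, and Theorem 5 identifies what goes wrong in their absence.

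Near-optimal finite-memory controllers for the average reward are known to exist (Yu & Bertsekas, 2008; Chatterjee, Saona & Ziliotto, 2022). Even-Dar, Kakade and Mansour (2005) learn in connected POMDPs with an online algorithm based on approximate resets. These results do not concern the policy of the frequentist-based MDP. Sharan, Kakade, Liang and Valiant (2018) show that short windows suffice for prediction in any hidden Markov model. Proposition 3 is a controlled, off-policy counterpart of their result.

A lowered discount factor is known to help with limited data (Jiang, Kulesza, Singh & Lewis, 2015; Lefebvre & Durand, 2024) and with a given approximation error (Petrik & Scherrer, 2008). In Theorem 5, the data are unlimited and the average prediction error tends to zero under every policy, yet the bias persists.

Our proofs borrow three techniques. The variance step in Theorem 1 is in the spirit of Azar, Munos and Kappen (2013). The likelihood-ratio martingales belong to the theory of merging of opinions (Blackwell & Dubins, 1962). The exterior-power argument in Lemma 9 adapts one that Benoist, Fraas, Pautrat and Pellegrini (2019) use for quantum trajectories.

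### 3.2 Discussion on the Assumptions

The window must contain the rewards. Suppose that the agent is paid for guessing a hidden bit, that one action redraws the bit, and that the observations are constant. An agent that sees its rewards has gain $1$, while one that does not can guarantee at most $1/2$. Some reachability assumption is also needed, since in general POMDPs no window policy need be near-optimal (Chatterjee et al., 2022).

The constant in Theorem 1 depends on the probabilities in $M$, and we do not bound it in terms of the size of $M$ alone. The constant $c$ in Theorem 5 is very small. The results therefore concern the behavior of the method in a fixed environment as $h$ grows.

### 3.3 Selection of the History Length and the Discount Factor

The choice $\tau=h^{2/3}$ gives a bias of $O(h^{-1/3}\log^4h)$. If $v^+-v^-$ is bounded in $\tau$, the proof of Theorem 1 gives $O(h^{-1/2}\log^4h)$ for $\tau=\sqrt h$.

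By Theorem 7, the choice $h=\lceil\sqrt{\log n}\,\rceil$ and $\tau=h^{2/3}$ makes the expected suboptimality tend to zero in every communicating POMDP. It requires no knowledge of the environment, not even the number of hidden states.

## 4. Examples

In both examples the sampling policy is uniform. We allow rewards outside $[0,1]$. A positive affine change brings them into this range, preserves the optimal policies, and multiplies the bias by a constant.

### 4.1 A Bias That Decays Only Polynomially

A box is either full or empty. *Waiting* pays $0$ and reveals nothing. *Opening* pays $2$ if the box is full and $-1$ otherwise, and leaves it empty. *Filling* pays $-3$ and leaves it full. If a full box is valued at $5/2$, every action other than waiting loses at least $1/2$. Hence $g^*=0$.

A window of $h$ waits is compatible with certainty about either state, so no truncated history approximates the belief. At this window, the limit MDP considers the box full with probability $1/2$. Opening it and then waiting forever is worth $1/2$, so $\mathcal V>0$ there. Waiting is worth $\Gamma\mathcal V<\mathcal V$.

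An optimal policy of the limit MDP therefore never waits $h+1$ times in a row. For every $\Gamma$, its bias is at least $1/(2h+2)$. The exponential decay known under exponential filter stability thus fails in general.

### 4.2 A Bias That Does Not Decay: Proof of Theorem 5

#### 4.2.1 The Environment

Let $\lambda=2^{10}$, and let $c_0\in(0,1]$ be a constant chosen at the end. There is a state *out*, and there are six inside states $(i,f)$, with a position $i\in\mathbb Z_3$ and a flag $f\in\{0,1\}$.

The action *exit* pays $0$ and leads to *out* from every state. In the state *out*, every other action pays $-2$, produces a special output, and leads to $(i,1)$ with $i$ uniform. In an inside state $(i,f)$, each of these other actions costs $c_0$ and has the following effect.

| Action | Output | Next state |
|---|---|---|
| wait | a constant | $(i,0)$ |
| $\text{coin}_j$, $j\in\mathbb Z_3$ | heads with probability $1$ if $(i,f)=(j,1)$, and $1/\lambda$ otherwise | $(i,f)$ |
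| $\text{test}_I$, $I\subset\mathbb Z_3$ | yes with probability $\frac{\lambda}{1+\lambda}$ if $i\in I$, and $\frac1{1+\lambda}$ otherwise | $(i,0)$ |
| bet | as for $\text{test}_{\{0\}}$, with an extra reward of $+1$ for yes and $-1$ for no | $(i+1,0)$ |

This POMDP is communicating. The state transitions commute with rotations of $\mathbb Z_3$, so the stationary probability $\mu(i,f)$ does not depend on $i$. Let $\vartheta=\mu(i,1)/(\mu(i,0)+\mu(i,1))>0$.

Each bet advances the position. During one stay inside, the expected extra rewards of the bets, given the hidden states, therefore sum to at most $1$. The entry fee exceeds this by at least $c_0$. Every policy thus satisfies
$$\mathbb E\sum_{t<N}r(y_t)\le1-c_0\,\mathbb E\,\#\{t<N:a_t\ne\text{exit}\}.$$
It follows that $g^*=0$, attained by always exiting. A policy that never exits twice in a row has gain at most $-c_0/2$.

In the limit MDP, predictions made after an exit do not depend on the letters before it. All feasible windows that end with an exit therefore have the same value $\mathcal V_0$, and a further exit is worth $\Gamma\mathcal V_0$. If $\mathcal V_0>0$, no optimal policy exits twice in a row. It remains to construct one history-dependent controller that has a positive return in the limit MDP.

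#### 4.2.2 Choosing What the Model Believes

The controller enters and waits once, which clears the flag. It then spends $h$ steps writing a *tape* and $h$ steps reading it. Afterwards it exits forever.

The tape consists of independent blocks and is cut off after $h$ letters. To write a block, the controller draws $j$ uniformly from $\mathbb Z_3$ and draws $k\ge1$ with probability $3\cdot4^{-k}$. It plays $\text{coin}_j$ exactly $k$ times and then waits once. We call the result a *$(j,k)$-block* if all $k$ outputs are heads.

During writing, the initial wait is still in the window. The model therefore produces independent heads with probability $1/\lambda$. A block is a $(j,k)$-block with probability $4^{-k}\lambda^{-k}=4^{-6k}$, and its mean length is $7/3$.

During reading, the oldest letter of the window moves along the tape. The model entertains three *hypotheses*, namely the three possible positions at the time the tape was written. Under each hypothesis, the current position is determined by the number of bets made. The controller can thus test any set of hypotheses.

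All tests and bets made during reading remain in the window. Their likelihood under hypothesis $i$ is proportional to $\lambda^{-d_i}$, for integers $d_i\ge0$ with minimum $0$. We call $d_i$ the *depth* of $i$. Relative to the other hypotheses, a yes lowers the depths of the tested hypotheses by one, and a no raises them by one.

Suppose that the window begins with a complete $(j,k)$-block. The model applies the prior $\mu$ at the start of this block, so it allows the flag to be $1$ there. The wait at the end of the block clears the flag, and the rest of the tape is uninformative. The posterior weights are therefore proportional to
$$\lambda^{-d_j}(1-\vartheta+\vartheta\lambda^k)\ \text{ for } j,\qquad\lambda^{-d_i}\ \text{ for } i\ne j .$$
Fix $k_0$ with $\vartheta\lambda^{k_0}\ge2\lambda$. If $k=d_j+k_0$, hypothesis $j$ has posterior probability at least $1-1/\lambda$.

A *move for $j$* is the following procedure. Wait until the window begins with a complete $(j,d_j+k_0)$-block. Make one test or bet whose tested set contains $j$. Then wait until that block has left the window. The move has two properties:

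- The answer is no with probability at most $2/\lambda$.
- On an infinite tape, the move uses $\frac73\,4^{6(d_j+k_0)}$ letters in expectation, by Wald's identity.

The law of the answer depends only on the depths and the chosen move. We may therefore analyze an infinite sequence of moves on an infinite tape. The controller carries out those moves whose blocks end within the first $h$ letters, and otherwise waits.

#### 4.2.3 Cancelling the Evidence

Write the sorted depths as $0\le d\le d'$, breaking ties in a fixed way. Call the hypotheses of depths $d$ and $d'$ the second and the third.

If $d'=0$, the controller bets, using a move for the hypothesis whose current position is $0$. This leads to $(d,d')=(1,1)$ or $(0,1)$. If $d'\ge1$, it makes a move for the second hypothesis, as follows.

| Case | Tested set | After yes | After no |
|---|---|---|---|
| $d=0$ | second and third | $(1,d')$ | $(1,d'+1)$ |
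| $d=1$ | second and third | $(0,d'-1)$ | $(2,d'+1)$ |
| $d\ge2$ | second only | $(d-1,d')$ | $(d+1,d')$, sorted again |

Define $\Psi=\psi(d)+2d'$, where $\psi(0)=1$, $\psi(1)=0$ and $\psi(d)=4d-7$ for $d\ge2$. In each row, a yes lowers $\Psi$ by at least $1$ and a no raises it by at most $4$. Each of these moves therefore multiplies the expectation of $4^\Psi$ by at most
$$\frac14+\frac2\lambda\,4^4=\frac34 .$$

Just after a bet, $\Psi\le3$. The expected sum of $4^\Psi$ over the moves made before the return to $d'=0$ is thus at most $4^4$. Moreover $6d\le\Psi+7$, so the expected length of a move is at most a constant times $4^\Psi$. Consequently, a cycle consisting of a bet and a return to $d'=0$ uses at most $L_0$ letters in expectation. The constant $L_0\ge1$ does not depend on $h$, $\epsilon$ or $c_0$.

By Markov's inequality, the controller makes at least $\lfloor h/(2L_0)\rfloor$ bets with probability at least $1/2$. Given the past, each bet has expected extra reward at least $1-4/\lambda\ge1/2$. If $\tau\ge\epsilon h$ and $h$ is large, then $\Gamma^{2h+2}\ge\gamma_0:=\exp(-3/\epsilon)$. Hence
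$$\mathcal V_0\ge\frac{\gamma_0}{4}\left\lfloor\frac h{2L_0}\right\rfloor-2-c_0(2h+1).$$
With $c_0=\gamma_0/(32L_0)$, this is positive for all large $h$. This proves Theorem 5. ∎

## 5. Conclusion and Future Work

The history length and the discount factor cannot be tuned separately, even with unlimited data. Truncated histories have vanishing bias in every finite communicating POMDP when the planning horizon grows but remains somewhat shorter than the window. Once the horizon is comparable to the window, the planner can exploit the forgetting of its own model, and a longer window does not remove the loss.

Three questions remain open. The first concerns horizons between $h/\log^4h$ and $o(h)$. The second is the best worst-case exponent of the bias in $h$, which our results place between $1/3$ and $1$. The third is whether a similar bound holds with a constant that depends only on the size of the POMDP and the hitting times of its hidden states.

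## Appendix A. Proofs

### A.1 Proof of Proposition 2

Start from a belief that attains $v^-$. Draw $j$ uniformly from $\{0,\dots,S-1\}$ and play $j$ uniformly random actions. Let $\beta$ be the unconditional law of the resulting state. By irreducibility, its entries are at least some $p_0>0$ that depends only on $M$. Continuing with an optimal policy for $\beta$ shows that $v^-\ge\Gamma^SV(\beta)\ge V(\beta)-S$.

Let $N$ be an independent time with $\mathbb P(N>t)=\Gamma^t$, and let $X_t=\sum_{j<t}(r(y_j)-v^-/\tau)$. The increments of $X$ lie in $[-1,1]$. For any policy started from $\beta$ and any stopping time $\sigma$ of the history,
$$\mathbb E\,X_{\sigma\wedge N}=\mathbb E\Big[\sum_{t<\sigma}\Gamma^tr(y_t)+\Gamma^\sigma v^-\Big]-v^-\le V(\beta)-v^-\le S .$$
The first inequality holds because an agent can secure at least $v^-$ from time $\sigma$ on.

For $t<N$, define
$$Y_t=(X_N-X_t)\,\mathbf 1\{X_j\ge X_t\text{ for all }t\le j\le N\}\ \ge0 .$$
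Let $\sigma$ be the first time at which $X$ is negative. This is a stopping time because rewards are observed. Then $Y_0\le X_{\sigma\wedge N}+1$, so $\mathbb E\,Y_0\le S+1$ from $\beta$. Since $Y_0\ge0$, we get $\mathbb E\,Y_0\le(S+1)/p_0$ from every initial state and under every policy. By the Markov property and the lack of memory of $N$,
$$\mathbb E\sum_{t<N}Y_t\le\tau(S+1)/p_0 .$$

Suppose that $X_N>0$. For each level $l\in[0,X_N)$, let $t(l)$ be the last time $t\le N$ with $X_t\le l$. Then $t(l)<N$ and $Y_{t(l)}\ge X_N-l$. The levels with $t(l)=t$ lie in $[X_t,X_{t+1})$, which has length at most $1$. Integrating over $l$ gives $\sum_{t<N}Y_t\ge X_N^2/2$.

It follows that $\mathbb E\,X_N\le\sqrt{2\tau(S+1)/p_0}$ for every policy and initial belief. As $\mathbb E\,X_N$ is the discounted value of the policy minus $v^-$, the proposition follows. ∎

### A.2 Proof of Proposition 3

Let $\beta_t$ be the true belief at time $t$, and define
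$$L(u,v)=\frac{\mathbf e[x_{u,v}]}{\beta_u[x_{u,v}]}\ge1 .$$
This is a sum of $S$ likelihood ratios, one for each state at time $u$. Its conditional expectation given the history before $u$ is therefore at most $S$.

Fix $t\in[m,m+h)$ and put $u=t-h$. By (1), $q_t=P_\xi(\cdot\mid x_{m,t},a_t)$, where $\xi=\mu_{w_t,a_t}M_{x_{u,m}}/\mathbf e[x_{u,m}]$. Thus $q_t$ is a mixture of the laws $p_{s,t}=P_{\delta_s}(\cdot\mid x_{m,t},a_t)$, with weights $\rho_s=\xi(s)\,\delta_s[x_{m,t}]/\xi[x_{m,t}]$. We have $\xi(s)\le1$ and
$$\xi[x_{m,t}]\ge\mu_0\frac{\mathbf e[x_{u,t}]}{\mathbf e[x_{u,m}]}\ge\mu_0\frac{\beta_m[x_{m,t}]}{L(u,m)} .$$

Set $Z_s(t)=\delta_s[x_{m,t}]/\beta_m[x_{m,t}]$ and $\Lambda=\mu_0^{-1}\max_{m-h\le u<m}L(u,m)$. The variable $\Lambda$ is known at time $m$, and $\mathbb E\Lambda\le hS/\mu_0$. For $0<\alpha\le1/2$,
$$\rho_s\le\min\{1,\Lambda Z_s(t)\}\le\Lambda^\alpha Z_s(t)^\alpha .$$

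The inequality $p'^{\,\alpha}p^{1-\alpha}\le2\alpha\sqrt{pp'}+(1-2\alpha)p$ gives
$$\mathbb E_{p_t}Z_s(t+1)^\alpha\le Z_s(t)^\alpha\big(1-\alpha\,d_H^2(p_t,p_{s,t})\big).$$
Since $Z_s(m)=1$, the sum $\sum_{t\ge m}Z_s(t)^\alpha d_H^2(p_t,p_{s,t})$ has conditional expectation at most $1/\alpha$ at time $m$. By convexity of $d_H^2$,
$$\sum_{t=m}^{m+h-1}\mathbb E\,d_H^2(p_t,q_t)\le\frac S\alpha\,\mathbb E\Lambda^\alpha\le\frac S\alpha\Big(\frac{hS}{\mu_0}\Big)^\alpha .$$
Take $\alpha=1/\log(hS/\mu_0)$. ∎

### A.3 Proof of Proposition 4

**Sketch of the proof.** We fix a time $m$ inside the window and summarize the earlier letters by a prior on $s_m$. This prior changes as letters are dropped. Steps 1 and 2 bound these changes for most windows. Step 3 constructs a controller that performs well in an auxiliary environment. Step 4 shows that this environment is close to the limit MDP.

We need three definitions. For a row vector $v$, let
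$$\|v\|=\sup_{\pi,k}\sum_{|x|=k}\pi(x)\,|v[x]|,$$
where $\pi$ ranges over all policies and $\pi(x)$ is the product of the action probabilities along $x$. For a strictly positive vector $\nu$ and a feasible word $x$, let
$$\Delta(\nu,x)=\sum_s\rho_s\,\|\delta_s^x-\nu^x\|,\qquad\rho_s=\frac{\nu(s)\,\delta_s[x]}{\nu[x]} .$$
Terms of weight zero are omitted throughout. The quantity $\Delta$ measures how much the initial state still matters after $x$. Finally, let $\operatorname{dist}(\nu,\nu')=\sum_s|\log\nu(s)-\log\nu'(s)|$.

The *$\nu$-process* extends the current word $x$ by drawing outputs from $P_\nu(\cdot\mid x,a)$. It is the true POMDP started from the belief $\nu^x$. We use Lemma 8 below and its constants $C_0$ and $\theta$.

We also use a standard coupling bound. The total variation distance between two processes is at most the sum, over steps, of the expected $L_1$ distances between their conditional laws. The expectation may be taken under either process.

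**Parameters.** Put
$$T=\lceil\tau\log\tau\rceil,\qquad G=\min\{\lfloor h/2\rfloor,\lceil\tau^3\rceil\},\qquad K=\tau^7,\qquad\kappa=3K^{3S}\mu_0^{-S}.$$
We may assume that $T\le G$, since otherwise the claimed bound exceeds $1$. The controller will run $J$ trials of length $\ell$. Both numbers are $\lceil C_2\log\tau\rceil$, for a sufficiently large constant $C_2$. For large $\tau$ we have $J\ell\le T$. Set
$$\eta=\big(2\tau TK\kappa^{J\ell+3}\big)^{-1},\qquad\text{so that}\qquad\log(1/\eta)\le C\log^3\tau .$$

Fix $m\ge h$. We consider the $G$ times $t\in[m,m+G)$ and write $u=t-h$. The indices $u,\dots,u+T$ lie in $I=[m-h,\,m-h+2G)$, so they precede $m$.

**Step 1: most times are good.** For $v\le v'\le v''$, define
$$R(v,v',v'')=\frac{\mathbf e[x_{v,v'}]\,\mathbf e[x_{v',v''}]}{\mathbf e[x_{v,v''}]}=\frac{L(v,v')\,L(v',v'')}{L(v,v'')},$$
with $L$ as in Appendix A.2. Since $\mathbf eM_x\le\mathbf e[x]\,\mathbf e$, we have $R\ge1$. For deterministic $v_0\le\dots\le v_k\le m$, telescoping and $L\ge1$ give
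$$\mathbb E\prod_{i<k}R(v_i,v_{i+1},m)\le\mathbb E\Big[L(v_k,m)\prod_{i<k}L(v_i,v_{i+1})\Big]\le S^{k+1}.\tag{5}$$

For $v\in I$, let
$$\nu_v=\frac{\mathbf eM_{x_{v,m}}}{\mathbf e[x_{v,m}]}+\eta\,\mathbf e,\qquad\Phi_v=\sum_s\log\nu_v(s),\qquad\Phi_v^*=\max_{v'\in I,\ v'\le v}\Phi_{v'} .$$
For $v\le v'$, the inequality $\mathbf eM_x\le\mathbf e[x]\,\mathbf e$ also gives $\nu_v\le R(v,v',m)\,\nu_{v'}$. Therefore
$$\Phi_{v'}\ge\Phi_v-S\log R(v,v',m),\qquad\operatorname{dist}(\nu_v,\nu_{v'})\le\Phi_{v'}-\Phi_v+2S\log R(v,v',m).\tag{6}$$

Put $u_j=u+j\ell$. For $\mathbf i=(i_0,\dots,i_{J-1})\in\{0,\dots,\ell-1\}^J$, let
$$\Pi(\mathbf i)=\prod_{j<J}R(u_j,u_j+i_j,m)\,R(u_j+i_j,u_{j+1},m),\qquad W=\sum_{\mathbf i}\frac{\Pi(\mathbf i)}{\prod_j(1+i_j)^2}.$$
By (5), $\mathbb EW\le S(2S^2)^J$. Call $t$ *good* if the following conditions hold:

1. $R(v,v',m)\le K$ for all $v\le v'$ in $I$;
2. $R(u,m,t)\le K$;
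3. $W\le\tau S(2S^2)^J$;
4. $\Phi^*_{u+T}\le\Phi^*_u+1$.

Each $R$ has mean at most $S^2$, and $I$ contains $O(\tau^6)$ pairs. By Markov's inequality, each of the first three conditions fails with probability at most $C/\tau$.

The sequence $\Phi^*$ is nondecreasing, with total increase at most $S\log(2/\eta)$. The fourth condition thus fails for at most $TS\log(2/\eta)$ of the $G$ values of $t$. The expected fraction of times that are not good is at most $C(1/\tau+\tau\log^4\tau/h)$.

Since $m$ is arbitrary, it suffices to prove that $\mathcal V(w_t)\ge v^--J\ell-4$ at every good time. We fix a history up to such a time $t$.

**Step 2: the prior changes little in many trials.** Let $u\le v\le v'\le u+T$. Condition 1 and (6) give $\Phi_v\ge\Phi_v^*-S\log K$. Together with condition 4 and (6), this yields
$$\Phi_{v'}-\Phi_v\le1+S\log K,\qquad\operatorname{dist}(\nu_v,\nu_{v'})\le1+3S\log K.\tag{7}$$

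Let $b=(4S^2)^2$. Call $j<J$ *calm* if
$$\operatorname{dist}(\nu_{u_j},\nu_{u_j+i})\le2S\log\big(b(1+i)^2\big)\qquad\text{for all }0\le i<\ell .$$
Suppose that $J'$ indices are not calm. Choose a violating $i_j$ for each of them, and put $i_j=0$ for the others. Sum the second inequality of (6) along the chain $u_0\le u_0+i_0\le u_1\le\dots\le u_J$. The terms in $\Phi$ telescope, so (7) gives
$$b^{J'}\prod_j(1+i_j)^2\le2\sqrt K\,\Pi(\mathbf i).$$
By condition 3, $b^{J'}\le2\sqrt K\,\tau S(2S^2)^J\le(4S^2)^J$ when $C_2$ is large. Hence at least $J/2$ indices are calm.

**Step 3: a controller and an auxiliary environment.** Start the limit MDP at $w_t$. After $k<T$ steps, let $x$ denote $x_{m,t}$ followed by the $k$ new letters. The current window is $w=x_{u+k,m}\,x$. By (1), its output law is $P_{\xi^\circ}(\cdot\mid x,a)$, where
$$\xi^\circ=\frac{\mu_{w,a}M_{x_{u+k,m}}}{\mathbf e[x_{u+k,m}]} .$$
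At infeasible windows, set $\mu_{w,a}=\mathbf e$ and define $q$ arbitrarily. Let $\xi=\xi^\circ+\eta\,\mathbf e$. Then $\mu_0\nu_{u+k}\le\xi\le\nu_{u+k}$, so by (7),
$$\operatorname{dist}(\xi,\nu_v)\le\log\kappa\qquad\text{for all }v\in[u,u+T].\tag{8}$$

The controller runs trials $j=0,\dots,J-1$, each made of $\ell$ uniformly random actions. Trial $j$ *succeeds* if $\Delta(\nu_{u_j},x)\le4C_0\theta^\ell$ at its end. After the first success, the controller follows an optimal policy of $M$ for the belief $\nu_{u_j}^x$. We stop the process if all trials fail, and in any case after $T$ steps. This can only reduce the return.

The *auxiliary environment* draws outputs from $P_\xi(\cdot\mid x,a)$ during the trials. After a success in trial $j$, it follows the $\nu_{u_j}$-process.

We claim that in this environment a calm trial succeeds with probability at least a constant $c_1>0$, whatever happened before. At step $i$ of a calm trial $j$,
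$$\operatorname{dist}(\xi,\nu_{u_j})\le\log\kappa_i,\qquad\kappa_i=\mu_0^{-S}\big(b(1+i)^2\big)^{2S}.$$
Choose a constant $i_*$ with $\sum_{i\ge i_*}\kappa_iC_0\theta^i\le1/4$. We compare three processes.

- Under the $\nu_{u_j}$-process, the trial succeeds with probability at least $3/4$, by Lemma 8(c) and Markov's inequality.
- Consider the hybrid that uses $P_{\nu_{u_j}}$ for the first $i_*$ steps and $P_\xi$ afterwards. By Lemma 8(a,c), it is within total variation $1/4$ of the $\nu_{u_j}$-process. It succeeds with probability at least $1/2$.
- By Lemma 8(a), the auxiliary environment gives every outcome of the trial at least $\prod_{i<i_*}\kappa_i^{-1}$ times its probability under the hybrid.

This proves the claim, with a constant $c_1$ that does not depend on $C_2$. All trials fail with probability at most $(1-c_1)^{J/2}\le1/\tau$ when $C_2$ is large. The return in the auxiliary environment is therefore at least
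$$(1-1/\tau)\,\Gamma^{J\ell}v^--\tau\Gamma^T\ge v^--J\ell-2 .$$

**Step 4: comparison with the limit MDP.** Expectations in this step are taken in the auxiliary environment. There are two sources of error.

First, at each step after a success, (8) and Lemma 8(a,b) give
$$\mathbb E\,\|P_{\nu_{u_j}}-P_\xi\|_1\le8\kappa C_0\theta^\ell\le\frac1{\tau T},$$
provided that $C_2$ is large.

Second, $P_\xi$ is a mixture of $q$ and $P_{\mathbf e}$, in which $P_{\mathbf e}$ has weight $\eta\,\mathbf e[x]/\xi[x]$. This weight equals $1$ at infeasible windows. By (8),
$$\|P_\xi-q\|_1\le2\eta\kappa\varrho,\qquad\varrho=\frac{\mathbf e[x]}{\nu_u[x]} .$$
Initially $\varrho\le R(u,m,t)\le K$. For every positive $\nu$, the ratio $\mathbf e[x]/\nu[x]$ is a martingale under the $\nu$-process. During the trials $P_\xi\le\kappa P_{\nu_u}$, so each step multiplies the expectation of $\varrho$ by at most $\kappa$. After a success, $\varrho$ stays within a factor $\kappa$ of the martingale $\mathbf e[x]/\nu_{u_j}[x]$, by (7). At every step we thus have $\mathbb E\varrho\le K\kappa^{J\ell+2}$. By the choice of $\eta$,
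$$\mathbb E\,\|P_\xi-q\|_1\le\frac1{\tau T}.$$

Over $T$ steps, the auxiliary environment and the limit MDP are within total variation $2/\tau$. Returns lie in $[0,\tau]$, so the controller earns at least $v^--J\ell-4$ in the limit MDP. No controller earns more than $\mathcal V(w_t)$, which completes the proof. ∎

**Lemma 8.** *There are $C_0>0$ and $\theta\in(0,1)$, depending only on $M$, such that the following hold for all strictly positive $\nu,\nu'$ and all feasible $x$. Here $x'$ denotes the next $k$ letters of the $\nu$-process.*

*(a) If $\operatorname{dist}(\nu,\nu')\le\log\kappa$, the predictions at $(x,a)$ satisfy $\kappa^{-1}P_\nu\le P_{\nu'}\le\kappa P_\nu$ and $\|P_{\nu'}-P_\nu\|_1\le\kappa\,\Delta(\nu,x)$.*

*(b) Under any policy, $\mathbb E\,\Delta(\nu,xx')\le2\Delta(\nu,x)$.*

*(c) Under uniformly random actions, $\mathbb E\,\Delta(\nu,xx')\le C_0\theta^k$.*

*Proof.* Write $\beta_s=\delta_s^x$ and $\beta=\nu^x=\sum_s\rho_s\beta_s$.

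(a) The weights $\rho'_s$ associated with $\nu'$ satisfy $\rho_s/\kappa\le\rho'_s\le\kappa\rho_s$. This gives the first claim. It also gives $\|P_{\nu'}-P_\nu\|_1\le\sum_s\rho'_s\|\beta_s-\beta\|\le\kappa\,\Delta(\nu,x)$.

(b) The sum in the definition of $\|v\|$ is nondecreasing in the length. Concatenating policies therefore shows that $\sum_{|x'|=k}\pi(x')\,\|vM_{x'}\|\le\|v\|$. We have
$$\mathbb E\,\Delta(\nu,xx')=\sum_s\rho_s\sum_{x'}\pi(x')\,\beta_s[x']\,\|\beta_s^{x'}-\beta^{x'}\|$$
and
$$\beta_s[x']\,(\beta_s^{x'}-\beta^{x'})=(\beta_s-\beta)M_{x'}-(\beta_s-\beta)[x']\;\beta^{x'} .$$
Beliefs have seminorm $1$. Each of the two terms on the right thus contributes at most $\|\beta_s-\beta\|$ to the inner sum.

(c) Let $\tilde\rho_s=\rho_s\beta_s[x']/\beta[x']$ be the weights after $x'$. By the triangle inequality, and since $t\le\sqrt{2t}$ on $[0,2]$,
$$\Delta(\nu,xx')\le\sum_{s,s'}\big(2\tilde\rho_s\tilde\rho_{s'}\|\beta_s^{x'}-\beta_{s'}^{x'}\|\big)^{1/2}.$$
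The word $x'$ has probability $A^{-k}\beta[x']$. By Lemma 9, the expectation is at most $C\theta^k\sum_{s,s'}\sqrt{\rho_s\rho_{s'}}\le CS\theta^k$. ∎

**Lemma 9.** *There are $C>0$ and $\theta\in(0,1)$ such that, for all beliefs $\beta,\beta'$ and all $k\ge0$,*
$$\sum_{|x|=k}A^{-k}\big(\beta[x]\,\beta'[x]\,\|\beta^x-\beta'^x\|\big)^{1/2}\le C\theta^k.\tag{9}$$

*Proof.* The subspaces $\{v:v[x]=0\text{ for all }|x|=k\}$ decrease with $k$. From some length $k_1$ on, they equal $\mathcal N=\{v:\|v\|=0\}$. On $E=\mathbb R^S/\mathcal N$, both $\|v\|$ and $\sum_{|x|=k_1}A^{-k_1}|v[x]|$ are norms, so they are equivalent.

We first show that the left side of (9) tends to zero for fixed $\beta,\beta'$. The Hellinger affinities $F_k=\sum_{|x|=k}A^{-k}\sqrt{\beta[x]\beta'[x]}$ are nonincreasing and lie in $[0,1]$. For probability vectors, $1-\sum\sqrt{pp'}\ge\|p-p'\|_1^2/8$. With the equivalence of norms, this gives
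$$F_k-F_{k+k_1}\ge c\sum_{|x|=k}A^{-k}\sqrt{\beta[x]\beta'[x]}\;\|\beta^x-\beta'^x\|^2$$
for some $c>0$. The left side tends to zero. By Hölder's inequality, so does the left side of (9).

The subspace $\mathcal N$ is invariant under every $M_x$. Hence $M_x$ acts on $E$ and on its second exterior power $\wedge^2E$, which we equip with any norm $|\cdot|$. If $\dim E=1$, all beliefs coincide in $E$ and there is nothing to prove.

Otherwise, $|\beta\wedge\beta'|$ and $\|\beta-\beta'\|$ are within constant factors of each other for all beliefs. One direction follows from $\beta\wedge\beta'=\beta\wedge(\beta'-\beta)$. For the other, the linear map $v\wedge v'\mapsto(v\mathbf e^\top)v'-(v'\mathbf e^\top)v$ sends $\beta\wedge\beta'$ to $\beta'-\beta$. Up to constant factors, the left side of (9) is therefore
$$\sum_{|x|=k}A^{-k}\,|\beta M_x\wedge\beta'M_x|^{1/2}.$$

Let $a_k=\sum_{|x|=k}A^{-k}\,|\wedge^2M_x|_{\mathrm{op}}^{1/2}$. The vectors $\delta_s\wedge\delta_{s'}$ span $\wedge^2E$, so the first part of the proof shows that $a_k\to0$. Since $a_{k+k'}\le a_ka_{k'}$, the convergence is exponential. The left side of (9) is at most $Ca_k$, uniformly in $\beta$ and $\beta'$. ∎

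### A.4 Proof of Theorem 7

For a word $x$ of length $h+1$, let $N(x)$ be its number of occurrences in $D$ and $F(x)$ its limiting frequency. Let $X_t$ be the finite irreducible chain of Section 2.2, and let $G(X_t)\in[0,1]$ be the conditional probability that $x$ occurs starting at time $t$. The first $k_s$ times contribute at most a constant to $N(x)$.

The variables $\mathbf 1\{x_{t,t+h+1}=x\}-G(X_t)$ are orthogonal when their indices differ by more than $h$. Their sum has second moment at most $(2h+1)n$. By the Poisson equation for the chain, $\sum_t(G(X_t)-F(x))$ is a martingale with bounded increments plus a bounded remainder, with bounds that do not depend on $x$ or $h$. Hence
$$\mathbb E\,|N(x)/n-F(x)|\le C\sqrt{h/n}.$$

For feasible $w$, we have $\sum_yF(w\,(a,y))\ge c^{h+1}$ for a constant $c>0$. Therefore
$$\|q_D(\cdot\mid w,a)-q(\cdot\mid w,a)\|_1\le2c^{-h-1}\sum_y\big|N(w\,(a,y))/n-F(w\,(a,y))\big| .$$
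This also holds if $(w,a)$ is unseen. Let $\Delta_D$ be the maximum of the left side over feasible pairs. Summing over the at most $(A|\mathcal Y|)^{h+1}$ words gives $\mathbb E\,\Delta_D\le C^h/\sqrt n$.

Let $\mathcal Q_D$ be the optimal action-value function of the frequentist-based MDP. Since $q$ preserves feasibility, subtracting the two Bellman equations gives
$$\max|\mathcal Q_D-\mathcal Q|\le\frac{\tau\Delta_D}2+\Gamma\max|\mathcal Q_D-\mathcal Q|,$$
where the maxima are over feasible pairs. Thus $\max|\mathcal Q_D-\mathcal Q|\le\tau^2\Delta_D/2$, and $\pi_D$ is $\tau^2\Delta_D$-greedy. Apply Theorem 1, take expectations, and use $\tau\le h$. ∎
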